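# How Large Must a Vision Transformer Be to Perform Convolution?

Claude

*Autonomous unpublished manuscript*

## Abstract

The known constructions that turn self-attention into convolution use relative positional encoding and one full-width head for every patch in the receptive field. The standard Vision Transformer (ViT) has neither. We determine, up to absolute constants, how large a standard ViT must be to perform convolution, for all image sizes, patch sizes, kernel sizes and channel counts. The result extends to whole convolutional networks (CNNs). Suppose that, with a constant factor to spare, a token can hold a patch, a head can hold a pixel, and the ViT is as deep as the CNN. Then the ViT expresses the CNN as soon as it has a constant multiple of the CNN's number of parameters. One head suffices, and the parameters may lie in the depth, the width or the positional embeddings. A matching lower bound holds for content-dependent attention with unbounded weights. For one convolution and sufficiently wide heads, we also obtain polynomially bounded weights, losing a factor subpolynomial in the patch size.

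## 1 Introduction

A Vision Transformer (Dosovitskiy et al., 2021) cuts an image into $P\times P$ patches and treats them as tokens. It is often described as a more flexible model than a CNN. The formal support for this view comes from Cordonnier et al. (2020) for pixel tokens and from Li et al. (2021) for patch tokens. The latter show that one attention layer with $(2\lceil (K-1)/(2P)\rceil+1)^2$ heads expresses any $K\times K$ convolution. They identify multiple heads and relative positional encoding as the essential ingredients.

This leaves the comparison of the two architectures unfinished. A standard ViT has absolute positional embeddings, and its heads divide the width among themselves. Moreover, a convolution with $C$ channels has $K^2C^2$ weights, while for $K\ge P$ the simulating layer has order $P^2K^2C^2$. Running its heads in successive layers does not reduce this count. The loss might seem unavoidable, because a CNN shares weights between pixels and a ViT shares them only between patches. We therefore ask:

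> *Can a standard ViT express every CNN using, up to a constant factor, no more parameters than the CNN has?*

We show that it can, beyond the cost of making the ViT wide enough to hold a patch and as deep as the CNN. Table 1 compares the resulting sizes. Our contributions are the following.

- We simulate every CNN of depth $\ell$ by an unmodified ViT with $N$ tokens, width $D\gtrsim P^2C$, head dimension $\gtrsim C$ and depth $L\gtrsim\ell$, whenever
$$LD^2+ND\ \gtrsim\ \ell K^2C^2 .$$
The left side is the order of the ViT's parameter count, and the number of heads does not appear in it (Theorem 1).
- We prove that the conditions on width and parameter count are necessary (Theorem 4). In particular, the smallest ViT that performs every convolution has $\Theta(K^2C^2+P^4C^2+NP^2C)$ parameters.
- We give a version with polynomially bounded weights, at the cost of a factor $\exp(O(\sqrt{\log 2P}))$ (Theorem 6).

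| Construction | Layers | Heads per layer | Total head width | Parameters in the layers |
|---|---|---|---|---|
| Li et al. (2021) | $1$ | $K^2/P^2$ | $K^2C$ | $P^2K^2C^2$ |
| The same heads in sequence | $K^2/P^2$ | $1$ | $P^2C$ | $P^2K^2C^2$ |
| Theorem 1(a), narrow | $K^2/P^4$ | $1$ | $P^2C$ | $K^2C^2$ |
| Theorem 1(a), shallow | $1$ | $1$ | $KC$ | $K^2C^2$ |
| Theorem 1(b), at least $K^2C$ pixels | $1$ | $1$ | $P^2C$ | $P^4C^2$ |

*Table 1: Sizes, up to constants, for one convolution with $K\ge P^2$. In the last row the kernel is stored in the positional embeddings.*

## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$ and $\langle k\rangle=\{0,\dots,k-1\}$. All implied constants are absolute.

### 2.1 Convolutional Neural Networks

An image is a map $X:\langle nP\rangle^2\to\mathbb R^C$, extended by zero to $\mathbb Z^2$. Let $K=2r+1\le 2nP-1$. This range includes kernels that connect every pair of pixels. A kernel is a family of matrices $W_\delta\in\mathbb R^{C\times C}$ that vanish for $\|\delta\|_\infty>r$, and
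$$\mathrm{Conv}_W(X)(u)=\sum_{\delta\in\mathbb Z^2}W_\delta X(u+\delta).$$
A **CNN of depth $\ell$** is a composition of $\ell$ layers $X\mapsto\phi(\mathrm{Conv}_W(X)+\text{bias})$. Each layer has its own kernel, its own bias in $\mathbb R^C$, and an activation $\phi$ that is ReLU or the identity. Smaller kernels and channel counts are included by padding with zeros.

### 2.2 Vision Transformers

**Patch input.** There are $N=n^2$ tokens. Token $i\in\langle n\rangle^2$ receives the patch $x_i=(x_{i,\rho})_{\rho\in\langle P\rangle^2}\in\mathbb R^d$, where $x_{i,\rho}=X(Pi+\rho)$ and $d=P^2C$. Its initial state is an affine embedding of $x_i$ into $\mathbb R^D$ plus a trainable positional embedding.

**Blocks.** Each of $L\ge1$ blocks performs
$$h\leftarrow h+\mathrm{MHSA}(\mathrm{LN}(h)),\qquad h\leftarrow h+\mathrm{FFN}(\mathrm{LN}(h)).$$
MHSA is softmax dot-product attention with $N_H$ heads of dimension $d_H=D/N_H$, without masks or relative biases. FFN has $4D$ hidden units with the GELU activation $\sigma(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function. LN is layer normalization, with trainable gain and shift and a fixed stabilizer $\epsilon_0>0$. All projections have biases. A final LN and a token-wise affine map return the output patches.

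The number of parameters is
$$\Pi=L(12D^2+13D)+ND+2dD+3D+d .$$
If $D\ge d$, then
$$LD^2+ND\le\Pi\le31LD^2+ND.\tag{1}$$

**Expressing a map.** An architecture $(L,D,N_H)$ *expresses* a map $f$ if, for every compact set of images and every $\varepsilon>0$, some choice of its parameters approximates $f$ on that set with uniform error at most $\varepsilon$. The architecture cannot depend on $\varepsilon$. The construction of Li et al. (2021), whose attention logits tend to infinity, also expresses convolution in this sense. The maps expressed by a fixed architecture are closed under locally uniform limits.

## 3 Expressing convolutional networks with the standard ViT

We first state the simulation theorem and explain its proof. We then show that its width and parameter requirements are optimal.

### 3.1 A ViT with enough parameters can express a CNN

**Theorem 1.** *There is an absolute constant $c\ge4$ with the following property. Let $D\ge cP^2C$ and $L\ge c\ell$, and suppose that at least one of the following holds:*

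*(a) $LD^2\ge c\,\ell K^2C^2$ and $d_H\ge4$;*

*(b) $ND\ge c\,\ell K^2C^2$ and $d_H\ge cC$.*

*Then the architecture $(L,D,N_H)$ expresses every CNN of depth $\ell$.*

The difficulty is that a constant fraction of the available parameters must carry independent information about the kernels. The matrix that maps one input patch to one output patch has $P^4C^2$ entries but only $O(P^2C^2)$ free ones, so we cannot afford to store it.

**Proof sketch of Theorem 1.** The first step uses attention to change basis. With query $t$ and key $j$, the unnormalized attention weight is $e^{t\cdot j}$. One head therefore evaluates the polynomial $\sum_jx_jZ^j$ at a different point $Z=e^t$ in each token. By Toom–Cook interpolation, a constant number of such steps reduces convolution to a token-wise task. A token has a label $t\in[M]$ and holds $u_1,\dots,u_S\in\mathbb R^C$, and it must compute
$$(u_p)_{p\in[S]}\longmapsto(G_{t,p}u_p)_{p\in[S]}.\tag{2}$$
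The $C\times C$ matrices $G_{t,p}$ are determined by the kernel, and there are only $MS=O(K^2+P^2)$ of them.

The second step stores these block-diagonal maps without paying for their zeros. We interleave many of them in one dense matrix, from which each token recovers its own by shifting and rescaling.

**Lemma 2.** *Let $G_{t,p}\in\mathbb R^{C\times C}$ for $t\in[M]$ and $p\in[S]$. Let $z_1,\dots,z_S$ be distinct elements of $[Q]$, let $B\ge3Q$ be an integer, and put $J=\lceil36MQ/B^2\rceil$. There is a map $g:[M]\to[J]$, and for each $\theta\in(0,1]$ there are matrices $\Gamma_1,\dots,\Gamma_J\in\mathbb R^{BC\times BC}$ and linear maps $E_t,F_t$, such that*
$$F_t\,\Gamma_{g(t)}E_t\longrightarrow\mathrm{diag}(G_{t,1},\dots,G_{t,S})\qquad(\theta\to0).$$
*If $\{z_p\}$ contains no nontrivial three-term arithmetic progression, equality holds for every $\theta$.*

*The map $E_t$ rescales its $S$ input blocks, places them at positions $z_p$ in a vector of $B$ blocks, and shifts that vector cyclically. The map $F_t$ shifts cyclically, extracts the blocks at positions $2z_p$, and rescales them. None of $g,E_t,F_t$ depends on the matrices $G_{t,p}$.*

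The third step applies $\Gamma_{g(t)}$. In case (a), successive feed-forward layers run through the $J$ matrices. In case (b), the columns of the matrices are stored in the positional embeddings, and a nearly uniform attention head forms the required linear combination of them. Appendices A.1–A.5 give the complete proof. ∎

**Remark on the heads.** Both conditions on $d_H$ hold automatically when $N_H\le P^2$, and in particular when $N_H=1$. This is consistent with the head lower bounds of Li et al. (2021), which concern a single attention layer.

**Implications of Theorem 1.** Case (a) with $K\le P^2$, and case (b) with $NP^2\ge K^2C$, give the following.

**Corollary 3.** *Let $D\ge cP^2C$ and $N_H\le P^2$. If $K\le P^2$, or if the image has at least $K^2C$ pixels, then $\lceil c\rceil$ blocks express every $K\times K$ convolution.*

By comparison, assigning a head to each patch offset reaches only $K=O(P)$ with a bounded total number of heads.

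### 3.2 A ViT with too few parameters cannot express convolution

Counting parameters needs care, since weights may diverge and even an analytic curve can be dense in a cube. We exclude this behavior using two published facts.

- The real ordered field expanded by all total Pfaffian functions, which include $\exp$ and $\Phi$, is o-minimal (Wilkie, 1999).
- In an o-minimal expansion of the real field, the image of a definable map on $\mathbb R^\Pi$ has dimension at most $\Pi$, and so does the closure of that image (van den Dries, 1998, Chapter 4).

**Theorem 4.** *If an architecture expresses every convolution, then $D\ge P^2C$ and $\Pi\ge K^2C^2$. If $C\ge4$ and it expresses every CNN of depth $\ell$, then $\Pi\ge\ell K^2C^2/36$.*

**Proof.** If $D<P^2C$, two distinct patches have the same embedding. We may take them to be $0$ and a unit vector. The identity convolution then cannot be approximated arbitrarily well on the unit ball.

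For the parameter bounds, fix finitely many test images and an affine map from the corresponding outputs to $\mathbb R^q$. Composing with the ViT gives a map $\Psi:\mathbb R^\Pi\to\mathbb R^q$ of the parameters. It is built from field operations, square roots, $\exp$ and $\Phi$, so it is definable. The test values of every expressed map lie in the closure of $\Psi(\mathbb R^\Pi)$. If these values fill a $q$-dimensional cube, then $\Pi\ge q$.

For one convolution, test on all unit impulses. Since $r\le nP-1$, every offset of the kernel is a difference of two pixel positions. Each kernel entry is therefore a coordinate of some test output, and we may take $q=K^2C^2$.

For depth $\ell$, put $C'=\lfloor(C-1)/3\rfloor\ge C/6$. Use three groups $x,y,a$ of $C'$ channels each and one more channel $s$. Choose any kernels $W^1,\dots,W^\ell$ on $C'$ channels with entries in $[0,1]$, and let layer $k$ be
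$$(x,y,a,s)\longmapsto\mathrm{ReLU}\big(x,\ \mathrm{Conv}_{W^k}(x)+(s-k)\mathbf 1,\ a+y,\ s\big).$$
Test on inputs in which $x$ is a unit impulse, $y=a=0$, and $s$ is a constant in $[\ell]$. The entries of $\mathrm{Conv}_{W^k}(x)$ lie in $[0,1]$. Hence the ReLU leaves the second group unchanged if $k\le s$ and sets it to zero if $k>s$. At the output,
$$a+y=\sum_{k\le s}\big(\mathrm{Conv}_{W^k}(x)+(s-k)\mathbf 1\big).$$
Taking differences in $s$ recovers all $\ell$ kernels by a fixed affine map. Thus we may take $q=\ell K^2C'^2$. ∎

**Corollary 5.**

1. *Let $D\ge cP^2C$, $d_H\ge cC$ and $L\ge c\ell$, and assume $\ell=1$ or $C\ge4$. The architecture expresses every CNN of depth $\ell$ if $\Pi\ge32c\,\ell K^2C^2$. It fails to do so if $\Pi<\ell K^2C^2/36$.*
2. *Let $D\ge cP^2C$, $d_H\ge4$ and $ND\le K^2C^2/2$. The least depth at which every convolution is expressed is $\Theta(1+K^2C^2/D^2)$.*
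3. *The least parameter count of an architecture that expresses every convolution is $\Theta(K^2C^2+P^4C^2+NP^2C)$.*

**Proof.** Combine Theorems 1 and 4 with (1). In part 1, if (a) and (b) both fail, then $\Pi<32c\,\ell K^2C^2$. For the upper bound in part 3, take $N_H=1$, $D=\lceil cP^2C\rceil$ and $L=\lceil c(1+K^2C^2/D^2)\rceil$. ∎

**Discussion.** A ViT could have failed to perform convolution because it has too few heads, because its attention scores have low rank, or because it cannot share weights inside a patch. In the range of Corollary 5, none of these costs more than a constant factor.

## 4 Convolution with polynomially bounded weights

Interpolation at real points and the limit $\theta\to0$ both produce very large numbers. We can avoid both.

**Theorem 6.** *There is an absolute constant $c'$ with the following property. Let $\ell=1$ and $d_H\ge c'(1+K/P)$, and assume the hypotheses of Theorem 1 with $c$ replaced by $\exp(c'\sqrt{\log 2P})$. Let the kernel entries lie in $[-1,1]$, and let $0<\varepsilon<1$. Then the convolution can be approximated within $\varepsilon$ on all images with entries in $[-1,1]$, with every parameter at most $(NDL/\varepsilon)^{c'}$ in absolute value.*

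The proof, in Appendix A.6, interpolates at roots of unity and applies Lemma 2 with $\theta=1$ and a progression-free set. For bounded patch size, including pixel input, the parameter count is still optimal up to a constant.

**Limitations.** Our constants are large and unoptimized, so the theorems describe scaling and do not certify a particular model such as ViT-B/16. We do not claim that $L\gtrsim\ell$ is necessary at every width. We also leave open whether case (b) holds for heads much narrower than $C$. The results concern representation and give no guarantee about training.

## 5 Related Work and Discussions

### 5.1 Expressive power of Transformers

The closest results are those of Cordonnier et al. (2020) and Li et al. (2021). The lower bounds of Li et al. compare coefficients in one attention layer, treating the attention weights as fixed. Theorem 4 covers complete networks with content-dependent attention. Replacing $N_H$ heads by $N_H$ single-head layers is a standard device (see Ahvonen et al., 2026, Appendix F), and gives the second row of Table 1.

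Universal approximation (Yun et al., 2020) allows the network to grow with the accuracy. Recent simulations of fully connected networks (arXiv:2612.28866; arXiv:2612.42868) act on the flattened input, whereas our bounds are in terms of the shared kernel. Giannou et al. (2023) supply programs to a Transformer through its input, and Liu et al. (2026) encode a simulated Transformer in the input embedding. Case (b) follows this theme and uses the positional embeddings at their full capacity, up to a constant.

### 5.2 Sources of the techniques

Convolution by tiled evaluation and interpolation is the Toom–Cook method in the form developed by Winograd (1980). Lavin and Gray (2016) applied it to CNNs. Rao et al. (2021) build Fourier transforms into a vision architecture, while here ordinary attention computes the transforms.

The quadratic exponents in Lemma 2 adapt Strassen's (1987) degeneration of matrix multiplication to independent products. The progression-free version follows Ruzsa and Szemerédi (1978) and Coppersmith and Winograd (1990). Multiplication by GELU units and the bypassing of layer normalization appear in Akyürek et al. (2023). Quadratic position scores appear in Cordonnier et al. (2020), and linearized softmax in Giannou et al. (2023). Sontag (1997) used definability to count parameters.

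## 6 Conclusion

Once a standard ViT is wide and deep enough in the sense of Theorem 1, parameter count decides, up to a constant factor, whether it contains all CNNs of a given shape. Multiple heads and relative positional encoding are not needed for this, and dividing the image into patches need not waste parameters.

## Appendix A: Omitted proofs

### A.1 Programs and their implementation

We describe our networks as programs. Each token has a state $s_i\in\mathbb R^w$, divided into a read-only **table** and writable **registers**. Table entries are arbitrary numbers that depend on the token but not on the image. Initially one register holds $x_i$ and the others are zero. The output is a designated register. There are two kinds of instruction, and each is the same for all tokens.

**(T)** Overwrite some register coordinates with an affine function of $s_i$, the ReLU of such a function, or the coordinatewise product of two such functions.

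**(A)** For each head, choose affine functions of the state giving a query $q_i$ and key $k_j$ of dimension at most $d_H-2$, and a value $v_j$ of dimension at most $d_H$. Also choose an integer *address* $\beta_j$, stored in the table together with its square, and an integer *request* $\alpha_i$, equal to a table entry plus a constant. The head returns
$$\frac{\sum_{j\in\mathcal N(i)}e^{q_i\cdot k_j}v_j}{\sum_{j\in\mathcal N(i)}e^{q_i\cdot k_j}},\qquad\mathcal N(i)=\operatorname*{arg\,min}_j|\alpha_i-\beta_j|.$$
The results of all heads overwrite registers that the instruction does not read.

**Lemma 7.** *Let $D\ge6$. A program with state size $w\le D/2$ and at most $L/2$ instructions is expressed by the architecture $(L,D,N_H)$.*

*Moreover, suppose the coefficients of the instructions and the states they act on are bounded by $R\ge2$. Then each instruction, and the final readout, can be implemented with error at most $\kappa\in(0,1)$ using parameters bounded by $(RND/\kappa)^{O(1)}$. State coordinates that an instruction does not write are preserved exactly.*

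**Proof.** First omit LN. To overwrite a coordinate, add its new value minus its old value. GELU satisfies
$$\sigma(t)-\sigma(-t)=t,\qquad|\sigma(\lambda t)/\lambda-t_+|\le1/\lambda,$$
$$\sqrt{\pi/2}\,\lambda^2\big(\sigma(t/\lambda)+\sigma(-t/\lambda)\big)=t^2+O(t^4/\lambda^2).$$
Together with $4xy=(x+y)^2-(x-y)^2$, these implement (T) as $\lambda\to\infty$, using at most $6w\le4D$ hidden units.

For (A), clear the target registers with one FFN. In the next attention sublayer, use the two spare query and key coordinates to form the scores
$$q_i\cdot k_j+\lambda(2\alpha_i\beta_j-\beta_j^2).$$
Up to a term independent of $j$, the added score is $-\lambda(\alpha_i-\beta_j)^2$. It is constant on $\mathcal N(i)$ and smaller by at least $\lambda$ elsewhere. The attention mass outside $\mathcal N(i)$ is thus at most $N\exp(2\max_j|q_i\cdot k_j|-\lambda)$.

Each instruction uses at most two blocks. Unused sublayers have zero output. The table is never changed, and the approximations converge locally uniformly in the registers to continuous maps. Hence their composition converges locally uniformly as well.

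Now fix $\lambda$ and restore LN. Store the state as
$$(s,\,-\mathbf 1^\top s,\,A,\,-A,\,0,\dots,0)\in\mathbb R^D.$$
The embeddings and output projections can maintain this form exactly, and this vector has mean zero. With gain $(2A^2/D+\epsilon_0)^{1/2}$ and zero shift, the first $w$ coordinates returned by LN are
$$s\left(1+\frac{\|s\|^2+(\mathbf 1^\top s)^2}{2A^2+D\epsilon_0}\right)^{-1/2}.$$
This converges locally uniformly to $s$ as $A\to\infty$, which proves the first claim.

For the second claim, the estimates above allow $\lambda=(RND/\kappa)^{O(1)}$. The resulting sublayers have Lipschitz constants of the same polynomial order on states of size $O(R)$. A value $A=(RND/\kappa)^{O(1)}$ therefore suffices. ∎

**Lemma 8.** *Let integers $\alpha_i,\beta_j$, scalars $\mu_i$ and vectors $q_i,k_j\in\mathbb R^{e}$ be independent of the image, with $1\le e\le d_H-2$. For any register $u$, the sums*
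$$\mu_i\sum_{j:\,\beta_j=\alpha_i}\exp(q_i\cdot k_j)\,u_j$$
*can be computed with two instructions and $O(e)$ table entries.*

**Proof.** Give all heads the same scores and divide the coordinates of $u$ among them. This is possible because $N_Hd_H=D$. After (A), multiply by the table entry $\mu_i\sum_{j:\beta_j=\alpha_i}\exp(q_i\cdot k_j)$. This entry is zero when no address matches. ∎

### A.2 Reducing convolution to a token-wise task

Put
$$m=\max(1,\lceil r/P\rceil)\le n,\qquad M=16m^2,\qquad S=4P^2.$$
Then $MS\le64(r+P)^2=O(K^2+P^2)$. We identify $[M]$ with $\langle4m\rangle^2$ and $[S]$ with $\langle2P\rangle^2$.

**Lemma 9.** *Let $d_H\ge4$. For every kernel there are matrices $G_{t,p}$ such that the convolution is computed by $O(1)$ instructions and $144$ executions of task (2). Outside those executions, the state size is $O(P^2C)$. The table, and the label of each token in each execution, do not depend on the kernel.*

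**Proof.** Let $\zeta=\xi=\exp(1)$. Polynomial interpolation on a product grid in four variables gives matrices $G_{t,p}$ such that
$$W_{P\Delta+\nu}=\sum_{t\in\langle4m\rangle^2}\ \sum_{p\in\langle2P\rangle^2}G_{t,p}\,\zeta^{t\cdot\Delta}\,\xi^{p\cdot\nu}\tag{3}$$
for all integer vectors $\Delta\in[-2m,2m)^2$ and $\nu\in[-P,P)^2$. This uses only that the relevant $4m$ powers of $\zeta$ are distinct, and likewise the $2P$ powers of $\xi$.

The *tiles* are the nonempty intersections of the token grid with the squares $m\tau+\langle m\rangle^2$, for $\tau\in\mathbb Z^2$. The *window* of a tile is its union with the at most eight adjacent tiles. Color each tile by $\tau\bmod3$. We need three facts.

- Distinct tiles of the same color have disjoint windows.
- Every window contains at least $m^2$ tokens. Indeed, along each axis only the last interval can be incomplete, and since $m\le n$, an incomplete interval is preceded by a complete one.
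- If $i$ lies in a tile with window $\Omega$, then $\Omega$ contains every patch that influences output patch $i$, because those patches are within distance $m$ of $i$. Also $\|j-i\|_\infty<2m$ for all $j\in\Omega$.

Set $\hat x_{j,p}=\sum_{\rho'}\xi^{p\cdot\rho'}x_{j,\rho'}$. By the third fact and (3), the output at pixel $Pi+\rho$ is
$$\sum_{j\in\Omega}\sum_{\rho'}W_{P(j-i)+\rho'-\rho}\,x_{j,\rho'}
=\sum_p\xi^{-p\cdot\rho}\sum_t\zeta^{-t\cdot i}\,G_{t,p}\sum_{j\in\Omega}\zeta^{t\cdot j}\hat x_{j,p}.\tag{4}$$
Computing $\hat x$ and computing the outer sum over $p$ each take one affine instruction.

For the remaining sums, split the $M$ labels into 16 sets of size $m^2$. Make one pass for each of the nine colors and each label set $\mathcal T$. Number the windows of that color by $1,2,\dots$. In each window, assign the labels in $\mathcal T$ to distinct tokens, called *hosts*. Other tokens receive an arbitrary label. The pass has three steps.

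1. Apply Lemma 8 to $\hat x$. Token $j$ has key $j$. Its address is the number of its window, or $0$ if it is in none. A host with label $t$ requests its window, with query $t$ and $\mu=1$. Other tokens have $\mu=0$. Each host obtains the innermost sum of (4) for all $p$.
2. Execute (2).
3. Apply Lemma 8 to the results. A host has its label $t$ as key and its window number as address. Other tokens have address $0$. A token $i$ in a tile of the current color requests the window of that tile, with query $-i$ and $\mu=1$. Other tokens have $\mu=0$. Add the result to an accumulator.

Each pair $(i,t)$ contributes in exactly one pass. The accumulator therefore ends with the sum over $t$ in (4). Each pass uses $O(1)$ table entries, and all passes share $O(1)$ registers of size $O(SC)$. ∎

### A.3 Proof of Lemma 2

View each $\Gamma_g$ as a $B\times B$ array of $C\times C$ blocks. It contains $\lfloor B/(3Q)\rfloor^2$ disjoint squares of $3Q\times3Q$ blocks. Assign to each label $t$ a distinct triple consisting of a matrix index $g(t)$, a square in that matrix, and an offset $a\in[Q]$. There are enough triples, since
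$$J\,\lfloor B/(3Q)\rfloor^2\,Q\ \ge\ JB^2/(36Q)\ \ge\ M.$$

Number the rows and columns of each square by $[3Q]$. In the square of label $t$, for each $p$, put
$$\theta^{a^2}G_{t,p}\quad\text{in row }a+2z_p\text{ and column }a+z_p.$$
The row and column determine $a$ and $z_p$, so no two assignments collide. All other blocks are zero.

Let $E_t$ multiply input block $p'$ by $\theta^{-4az_{p'}}$ and send it to column $a+z_{p'}$ of this square. Let $F_t$ read output block $p$ from row $a+2z_p$ of this square and multiply it by $\theta^{4az_p-a^2}$. These maps have the form stated in the lemma.

Consider block $(p,p')$ of $F_t\Gamma_{g(t)}E_t$. It is zero unless position $(a+2z_p,\,a+z_{p'})$ is occupied. If that position holds $\theta^{a'^2}G_{t',p''}$, then
$$z_{p''}=2z_p-z_{p'},\qquad a'=a+2(z_{p'}-z_p).$$
The total exponent of $\theta$ is then
$$(4az_p-a^2)+a'^2-4az_{p'}=4(z_{p'}-z_p)^2.$$
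For $p=p'$ the block is exactly $G_{t,p}$. For $p\ne p'$ it tends to zero as $\theta\to0$. If $\{z_p\}$ is progression-free, the equation $z_{p'}+z_{p''}=2z_p$ forces $p=p'$, so all off-diagonal blocks are already zero. ∎

**Implementing $E_t$ and $F_t$.** A token can apply the maps for its own label using $O(1)$ instructions of type (T) and state size $O(BC)$. It keeps the scale factors in its table. A cyclic shift by $\tau$ consists of a Fourier transform of length $B$, multiplication of the $k$th block by $\exp(2\pi\sqrt{-1}\,k\tau/B)$, and the inverse transform. The two transforms are the same for all tokens, and the $B$ phases go in the table. Complex numbers are stored as pairs of reals.

### A.4 Applying a stored matrix

**Lemma 10.** *Suppose token $i$ holds $u_i\in\mathbb R^b$ and has an index $g_i\in[J]$, equal to a table entry plus a constant. Let $\Gamma_1,\dots,\Gamma_J\in\mathbb R^{b\times b}$.*

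*(a) The vectors $\Gamma_{g_i}u_i$ can be computed with $O(J)$ instructions and state size $O(b)$. The table does not depend on the matrices.*

*(b) If $b\le d_H-2$ and $2Jb\le N$, these vectors are a locally uniform limit of programs with two instructions and state size $O(b)$, using one head. The $N_H$ heads can solve $N_H$ different instances simultaneously with state size $O(N_Hb)$.*

**Proof.** (a) For an integer $z$, we have $\mathbb 1_{z=0}=(z+1)_+-2z_++(z-1)_+$. Clear an accumulator. For $g=1,\dots,J$, compute $\mathbb 1_{g_i=g}\,\Gamma_gu_i$ in scratch registers and add it to the accumulator.

(b) Assign a distinct token to each triple $(g,k,\pm)$ with $g\in[J]$ and $k\in[b]$. Its table holds the address $g$, the key $\pm\mathbf e_k$ and the value $\pm\Gamma_g\mathbf e_k$, where $\mathbf e_k$ is the $k$th basis vector. All other tokens have address $0$. Token $i$ requests $g_i$ with query $\eta u_i$ and multiplies the answer by $b/\eta$. It obtains
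$$\frac b\eta\cdot\frac{\sum_k\sinh(\eta u_{i,k})\,\Gamma_{g_i}\mathbf e_k}{\sum_k\cosh(\eta u_{i,k})}=\Gamma_{g_i}u_i+O(\eta^2bR^4),\tag{5}$$
coordinatewise, whenever the entries of $u_i$ and $\Gamma_{g_i}$ are bounded by $R$ and $\eta R\le1$. Let $\eta\to0$. Different heads use disjoint table entries and registers. ∎

### A.5 Proof of Theorem 1

Process the CNN one layer at a time using Lemma 9. One further instruction per layer applies the bias and activation. Registers are cleared and reused. The table entries for Lemma 9 and for $g,E_t,F_t$ do not depend on the kernel, so all $\ell$ layers share them. It remains to implement task (2).

Below, $c_1$ is a sufficiently large absolute constant, and $c$ is then chosen sufficiently large in terms of $c_1$. The implied constants in state sizes depend on neither. The other implied constants may depend on $c_1$, but not on $c$.

**Case (a).** Apply Lemma 2 to each layer with
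$$Q=S,\qquad z_p=p,\qquad B=\lfloor D/(c_1C)\rfloor.$$
Since $D\ge cP^2C$, we have $B\ge3Q$ and $B\ge D/(2c_1C)$. Hence
$$J=O\!\left(1+\frac{(K^2+P^2)C^2}{D^2}\right)=O\!\left(1+\frac{K^2C^2}{D^2}\right).$$
To execute (2), apply $E_t$, then Lemma 10(a) with $b=BC$, then $F_t$.

The total state size is $O(BC)$, which is at most $D/2$ by the choice of $c_1$. The number of instructions is $O(\ell+\ell K^2C^2/D^2)$, which is at most $L/2$ by the choice of $c$. Lemma 7 shows that the program is expressed for each $\theta$. As $\theta\to0$, the programs converge locally uniformly to the CNN, so the CNN is expressed too.

**Case (b).** If $KC\le D$, then $L\ge c\ell$ already implies (a). We may therefore assume $KC>D$. This gives $K>P$, so $MS=O(K^2)$. It also gives $N_H\le D/(cC)<K$.

Partition $[M]\times[S]$ into at most $N_H$ product sets, one for each head, with side lengths at most $M'$ and $S'$. If $N_H\le S$, take $M'=M$ and $S'=\lceil S/N_H\rceil$. Otherwise take $S'=1$ and $M'=\lceil M/\lfloor N_H/S\rfloor\rceil$. In both cases,
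$$S/N_H\le S'\le1+S/N_H,\qquad M'S'\le1+2MS/N_H=O(K^2/N_H).$$

Put $B=\lfloor d_H/(c_1C)\rfloor$ and $b=BC\le d_H-2$. The hypotheses give $d_H/C\ge c$ and $d_H/C\ge cS/(4N_H)$. Thus $d_H/C\ge cS'/8$, which implies $B\ge3S'$ and $B\ge d_H/(2c_1C)$.

Apply Lemma 2 to each product set in each layer, with $Q=S'$ and $z_p=p$. Each head needs at most $J=\lceil36M'S'/B^2\rceil$ matrices per layer. Concatenate its matrices into a single list of length $\ell J$, padding with zero matrices if needed. In layer $k$, a token with label $t$ requests index $(k-1)J+g(t)$. This list fits in the memory of Lemma 10(b), because
$$2\ell Jb\le2\ell b+\frac{72\,\ell M'S'C}{B}
=O\!\left(\ell D+\frac{\ell K^2C^2}{N_Hd_H}\right)
=O\!\left(\frac{\ell K^2C^2}{D}\right)\le N.$$
The last two steps use $D<KC$ and hypothesis (b), respectively.

To execute (2), give each head a copy of the blocks $u_p$ in its product set. Apply $E_t$, Lemma 10(b) and $F_t$ for all heads in parallel. If a token's label does not belong to a head's product set, use an arbitrary label for that head and multiply its result by a zero table entry. Add the results into the corresponding output blocks. Each pair $(t,p)$ is handled exactly once.

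The state size is $O(P^2C+N_Hb)=O(N_Hb)\le D/2$, and there are $O(\ell)\le L/2$ instructions. Apply Lemma 7, let $\eta\to0$, and then let $\theta\to0$. ∎

### A.6 Proof of Theorem 6

We make two changes to the construction and then bound its numerical error.

**Interpolation.** In (3), take $\zeta$ and $\xi$ to be primitive roots of unity of orders $4m$ and $2P$. By Fourier inversion, the entries of $G_{t,p}$ have modulus at most $1$. We store complex vectors as real ones, which replaces $C$ by $2C$.

Steps 1 and 3 in the proof of Lemma 9 now need complex coefficients. The function $y\mapsto\zeta^y$ is a fixed linear combination of
$$f_0(y)=1,\qquad f_1(y)=2+\operatorname{Re}\zeta^y,\qquad f_2(y)=2+\operatorname{Im}\zeta^y.$$
These functions have period $4m$ and take values in $[1,3]$. Thus $\zeta^{t\cdot j}$ is a fixed linear combination of nine products $f_a(t_1j_1)f_{a'}(t_2j_2)$. Each product equals $\exp(q_t\cdot k_j)$, where $k_j\in\mathbb R^{8m}$ concatenates the one-hot encodings of $j_1$ and $j_2$ modulo $4m$, and
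$$q_t=\Big(\big(\log f_a(t_1y)\big)_{y\in\langle4m\rangle},\ \big(\log f_{a'}(t_2y)\big)_{y\in\langle4m\rangle}\Big).$$
Nine applications of Lemma 8 therefore implement step 1. Step 3 is identical with $(t,j)$ replaced by $(-i,t)$. The normalizing factors are at most $9N$. The hypothesis $d_H\ge c'(1+K/P)$ ensures that $8m\le d_H-2$ and that the $O(m)$ additional table entries fit.

**Packing.** By Behrend (1946), for every $s\ge1$ there is a progression-free set of $s$ integers in $[Q]$, for some $Q\le s\exp(O(\sqrt{\log2s}))$. Use such sets in Lemma 2, with $\theta=1$. The sizes $s$ that occur are at most $4P^2$. Hence the requirement $B\ge3Q$ and the bounds on $J$ in Appendix A.5 worsen by a factor of at most $\exp(O(\sqrt{\log2P}))$. The strengthened hypotheses absorb this factor.

**Error.** Call a quantity *moderate* if its absolute value is at most $(NDL/\varepsilon)^{O(1)}$. In case (a), the program now computes the convolution exactly. In case (b), it has $O(1)$ instructions, and by (5) its error is at most $\varepsilon/2$ for a moderate value of $1/\eta$. In both cases, all coefficients and table entries are moderate.

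The program consists of $O(1)$ segments, each a single instruction or a loop from Lemma 10(a). A single instruction sends moderate states to moderate states, with a moderate Lipschitz constant in the registers. The same holds for a loop. Each iteration reads the same unchanged input, overwrites its scratch registers and adds to the accumulator, so magnitudes and errors add across iterations.

Consequently, if every instruction is executed with error at most $\kappa$, every state deviates from its exact value by at most a moderate multiple of $\kappa$, as long as the deviations remain below $1$. Choose a moderate $1/\kappa$ for which all deviations, including that of the readout, are at most $\varepsilon/2$. The second part of Lemma 7 then gives a ViT with moderate parameters and total error at most $\varepsilon$. ∎
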